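# AnchorRank: Exact FDR Control and Optimal Power for Contamination Detection with Clean References

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmarks for large language models (LLMs) can overlap with training data, and an evaluator often holds trusted clean examples but no verified contaminated ones. For this setting, the recent CleanRef-LFDR procedure bounds the false discovery rate (FDR) of the retained set by the target $\alpha$ plus a remainder. That remainder is at best of order $N^{-2/5}$, where $N$ is the smaller sample size, and the bound needs separated, twice differentiable score densities. We propose AnchorRank, a selection rule with no remainder. Under the same separation condition, and without smoothness, its FDR is at most $\alpha$ whenever the separation constant is at least $N^{-1/2}$. Its power converges to that of the local-FDR oracle under identifiability alone. We also determine what exact control costs. On regular populations with a clean-only score interval of fixed mass and unknown location, the minimax power loss has order $(N\log N)^{-1/2}$, which is below the parametric scale.

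## 1 Introduction

The score of an LLM on a benchmark measures generalization only if the benchmark was absent from training. Training corpora are rarely public, so evaluators filter benchmarks with imperfect detection scores (Shi et al., 2024). The natural requirement is that the expected contaminated fraction of the retained set, its FDR, be at most a chosen level $\alpha$.

Standard calibration requires examples known to be contaminated. Anonymous (2027) posed the problem with only $m$ clean references and $n$ unlabeled candidates, and proposed CleanRef-LFDR. With $N=\min(m,n)$, the main theorem of that paper states

$$
\mathrm{FDR}\le \alpha+C\Big\{\frac{\tau_n+N^{-1/2}}{\kappa}+h^2+\frac1{\sqrt{Nh}}+e^{-N\tau_n^2/8}\Big\}.\tag{1}
$$

Here $\kappa$ is a separation constant, $h$ a kernel bandwidth and $\tau_n$ a tolerance. The remainder is at least of order $N^{-2/5}$, the constant $C$ depends on the unknown population, and no comparison with oracle power is proved.

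Two obstacles stand in the way of exact control. **Methodologically**, the candidates must be used to learn both the ranking and the clean proportion, and then be selected from. **Theoretically**, the clean proportion is the minimum of an unknown density ratio. It cannot be estimated without bias at ties, and any conservative bias costs power.

AnchorRank hides some references among the candidates and uses their ranks to count clean samples. The FDR then depends only on the bias and variance of the proportion estimate, and not on the accuracy of the ranking. Our contributions are as follows.

- **Exact FDR control.** Theorem 1 gives $\mathrm{FDR}\le\alpha$ in finite samples without densities or smoothness. One choice of tuning, which does not use $\kappa$, replaces the remainder in (1) by $\mathbf 1\{\kappa<N^{-1/2}\}$.
- **Power guarantees.** Theorem 2 shows that the same rule attains oracle power asymptotically on every identifiable population. On regular populations, a debiased version loses only $O((N\log N)^{-1/2})$.
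- **Matching lower bounds.** Theorem 3 shows that this rate cannot be improved. It also gives the optimal rate when the clean-only interval has mass $N^{-\delta}$ with $1/3<\delta<1$.

## 2 Related Work

**Contamination detection with guarantees.** Zhang et al. (2026) and Liu et al. (2026) control retained contamination using references that are training members. Niu et al. (2026) calibrate on non-members but control the opposite error, false declarations of membership. The closest work is Anonymous (2027), and (1) is the best guarantee we know for retained contamination from clean references and an unknown proportion.

**FDR control and reference information.** Reverse martingales are a classical tool in FDR theory (Storey et al., 2004; Mary & Roquain, 2022). Learning a score from an unordered pool of calibration and test points is due to Yang et al. (2021) and Marandon et al. (2024). Gao (2026) also subtracts a second reference fold from such a pool, and Gao & Roquain (2026) study minima of proportion estimators. In these works the known or sampled distribution is the null. Here it is the alternative, so null $p$-values are unavailable.

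**Mixture proportions and nonsmooth functionals.** Estimating a proportion by a smallest probability ratio follows Blanchard et al. (2010) and Scott (2015). Patra & Sen (2016) give the projection estimator used in CleanRef-LFDR. Jain et al. (2017) recover precision from positive and unlabeled data. The obstruction to unbiased estimation of a minimum is described by Hirano & Porter (2012). Our debiasing step and our first lower bound use the approximation method of Lepski et al. (1999) and Cai & Low (2011), together with the removal of Gaussian noise from entire functions (Stefanski, 1989). We claim none of these devices as new. Our contribution is the exact FDR guarantee and its optimal cost in power.

## 3 Problem Formulation

The scoring function is fixed. We observe $m$ real reference scores with law $F_0$ and candidate scores $W_1,\dots,W_n$. Candidate $i$ has a hidden status $Z_i$, equal to $0$ (clean) with probability $\pi\in(0,1)$ and to $1$ (contaminated) otherwise. Given $Z_i=z$, its score has law $F_z$. Put

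$$
F=\pi F_0+(1-\pi)F_1,\qquad \ell=\pi\frac{dF_0}{dF},\qquad r=1-\ell .
$$

Thus $r(w)=\Pr(Z=1\mid W=w)$ is the local FDR. We use the same symbol for a law and its CDF.

A rule, possibly randomized, returns $R\subseteq\{1,\dots,n\}$. Let $n_0$ be the number of clean candidates and $K$ the number of them in $R$. Define

$$
\mathrm{FDP}=\frac{|R|-K}{|R|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{Power}=\mathbb E\frac{K}{n_0\vee1}.
$$

Our benchmark is the population local-FDR oracle (Sun & Cai, 2007), which CleanRef-LFDR imitates. Its power is

$$
u^*=\sup\Big\{\int\phi\,dF_0:\ 0\le\phi\le1,\ \int\phi\, r\,dF\le\alpha\int\phi\,dF\Big\}.
$$

We write $\mathrm{Loss}=u^*-\mathrm{Power}$.

The population is *irreducible* if $F_1\ge\eta F_0$ holds for no $\eta>0$. This is the usual condition that identifies $\pi$. An *anchor of mass $a$* is an interval $I$ with $F_1(I)=0$ and $F_0(I)\ge a>0$. Its location is never assumed known.

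## 4 Method

The inputs are $\alpha\in(0,1)$ and an integer resolution $k\ge4$. Assume $N\ge3$ and set

$$
s=\lfloor N/3\rfloor,\qquad \beta=2k\,e^{-s/(8k)},\qquad \alpha_0=\alpha-\beta .
$$

If $\beta>\alpha/2$, return the empty set. Otherwise $s\ge16k$, and we proceed as follows.

### 4.1 From Detection Scores to Ranks

Take three disjoint reference folds $\mathcal C_1,\mathcal C_2,\mathcal C_3$ of size $s$. The *pool* consists of $\mathcal C_3$ and all candidates.

Let $\mathcal B_k$ be the partition of the line into $k$ intervals, cut at the order statistics of $\mathcal C_1$ with ranks $\lfloor j(s+1)/k\rfloor$, $1\le j<k$. For a cell $B$, let $c_B$ and $P_B$ count its points from $\mathcal C_2$ and from the pool. We estimate $\theta_B=F(B)/F_0(B)$ by

$$
X_B=\frac1n\Big\{\frac{(s+1)P_B}{c_B+1}-s\Big\}.
$$

Always $\theta_B\ge\pi$, with equality if $B$ lies in an anchor.

An *admissible ranking* orders the pool by any real function of the score that is fitted on $\mathcal C_1$, $\mathcal C_2$ and the unordered pool. Ties are broken by independent uniform variables. The *histogram ranking* orders points by increasing $X_B$, where $B$ is the point's cell in $\mathcal B_{k'}$ and $k'=\lceil s^{2/5}\rceil$.

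### 4.2 Estimating the Clean Proportion

Each estimator $\widehat\pi$ comes with a variance allowance $v$.

**Plain estimator.** Take $\widehat\pi=\min_{B\in\mathcal B_k}X_B$ and $v=16k/s$.

**Debiased estimator.** Index the cells by $1,\dots,k$. Let $U_1,\dots,U_k$ be IID with density proportional to $\sin^4(x/4)/x^4$. They have mean $0$ and variance $12$. For a symmetric $k\times k$ matrix $\Sigma$, define

$$
\lambda^2=\frac{s\log s}{160k^4},\qquad g(x)=\mathbb E\min_j\Big(x_j+\frac{U_j}{\lambda}\Big),\qquad
h_\Sigma=\sum_{d\ge0}\frac1{d!}\Big(-\frac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l\Big)^d g .
$$

With $p_j=F_0(B_j)$ and $\bar\theta_j=\theta_j+s/n$, the linear part of $X=(X_1,\dots,X_k)$ has covariance

$$
\Sigma_{jl}=\frac{\mathbf 1\{j=l\}}{p_j}\Big(\frac{\bar\theta_j}{n}+\frac{\bar\theta_j^2}{s}\Big)-\frac{\theta_j\theta_l}{n}-\frac{s}{n^2}-\frac{\bar\theta_j\bar\theta_l}{s}.\tag{2}
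$$

Form $\widehat\Sigma$ from (2) by replacing $\theta_j$ with $X_j$ clipped to $[0,2k]$, and $p_j$ with $c_j/s$ clipped to $[1/(2k),2/k]$. Take

$$
v=s^{-3/4},\qquad \widehat\pi=h_{\widehat\Sigma}(X)-v .
$$

This estimator is used when $s\ge(A_0k)^{A_0}$, where $A_0$ is the absolute constant of Lemma 5. For smaller $s$ the plain estimator is used.

### 4.3 Rank-Calibrated Sample Selection

Correct the estimate for its variance:

$$
\check\pi=\Big(\widehat\pi-\frac{6v}{\alpha_0\widehat\pi}\Big)\ \text{ if }\ \widehat\pi\ge\frac{4\sqrt v}{\alpha_0},\qquad \check\pi=0\ \text{ otherwise}.
$$

Let $T_j$ be the number of candidates ranked before the $j$th point of $\mathcal C_3$, and set $T_{s+1}=n$. On average $n\pi j/(s+1)$ of these are clean. With $j_0=\lceil1/v\rceil$, put

$$
b_j=\frac{n\check\pi j}{(1-\alpha_0)(s+1)},\qquad \widehat j=\max\{j:\ j_0\le j\le s+1,\ T_j\le b_j\}.
$$

AnchorRank retains the first $\min(n,\lfloor b_{\widehat j}\rfloor)$ candidates. If no $j$ qualifies, it returns the empty set and we put $\widehat j=j_0$.

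## 5 Theoretical Guarantees

We first establish FDR control, then bound the power loss, and finally show that the bounds are optimal. Appendix A contains the proofs.

**Assumption 1 (Sampling).** *The references are IID from a continuous $F_0$. The pairs $(W_i,Z_i)$ are IID and independent of the references.*

**Assumption 2 (Separation; Anonymous, 2027).** *The population is irreducible and $F$ is continuous. For some $\kappa>0$ and all sufficiently small $t>0$,*

$$
\inf_{G\text{ a CDF}}\big\|F-(\pi+t)F_0-(1-\pi-t)G\big\|_{L^2(F)}\ge\kappa t .\tag{3}
$$

Anonymous (2027) shows that an anchor is sufficient for (3). It is also necessary.

**Lemma 1 (Separation forces an anchor).** *Under Assumptions 1 and 2 there is an anchor of mass $\kappa/2$.*

**Theorem 1 (Exact finite-sample FDR control).** *Let Assumption 1 hold, and run AnchorRank with either estimator and any admissible ranking.*

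*(a) For all $m,n\ge3$, if there is an anchor of mass $4/k$, then*

$$
\mathrm{FDR}\le\alpha .
$$

*In particular, this holds under Assumption 2 whenever $k\ge8/\kappa$. More generally, if $r\le\rho$ holds $F$-almost everywhere on an interval of $F_0$-mass at least $4/k$, then $\mathrm{FDR}\le\alpha+\rho+\rho^2/\alpha$.*

*(b) If the population is merely irreducible and $k\to\infty$, then $\limsup\mathrm{FDR}\le\alpha$.*

The rule need not know $\kappa$. With $k=\lceil8\sqrt N\rceil$, Assumptions 1 and 2 give

$$
\mathrm{FDR}\le\alpha+\mathbf 1\{\kappa<N^{-1/2}\}.\tag{4}
$$

The indicator is at most $N^{-1/2}/\kappa$, so (4) implies a bound of the form (1) with $C=1$. The indicator vanishes whenever the bracket in (1) is at most one. The smoothness, moment and bandwidth conditions behind (1) are not used.

An FDR guarantee is meaningful only together with power. Consistency needs no further assumption. For rates we use the following condition.

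**Assumption 3 (Regularity).** *For some $\Lambda\ge1$:*

*(i) $|\ell(w)-\ell(w')|\le\Lambda|F_0(w)-F_0(w')|^{3/4}$ for all $w,w'$;*

*(ii) some $\ell^*$ satisfies $\mathbb E[\ell(W)\mid\ell(W)>\ell^*]=1-\alpha$, and on $[\ell^*-1/\Lambda,\ell^*+1/\Lambda]$ the law of $\ell(W)$ has a density with values in $[1/\Lambda,\Lambda]$.*

Let $\mathcal P(a,\Lambda)$ be the class of populations that satisfy Assumptions 1 and 3 and have an anchor of mass $a$.

**Theorem 2 (Power).** *Let Assumption 1 hold, and use the histogram ranking.*

*(a) Suppose the population is irreducible, $k\to\infty$ and $k\log N/N\to0$. With the plain estimator, $\mathrm{Power}\to u^*$.*

*(b) There is $C=C(\alpha,\Lambda)$ such that, on $\mathcal P(4/k,\Lambda)$,*

$$
\mathrm{Loss}\le
\begin{cases}
C\sqrt{k\log N/N}&\text{for the plain estimator},\\[2pt]
Ck^{5/2}/\sqrt{N\log N}&\text{for the debiased estimator, if }s\ge(A_0k)^{A_0}.
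\end{cases}
$$

Part (a) covers the rule in (4). Alternatively, take $k=4+\lceil\log\log N\rceil$ with the debiased estimator. On any fixed population satisfying Assumptions 1–3, this gives $\mathrm{FDR}\le\alpha$ for all large $N$ and $\mathrm{Loss}\le o(N^{-1/2})$, again without knowledge of $\kappa$.

**Theorem 3 (Lower bounds).** *Let $\alpha<1/2$. There are $a_0,\Lambda_0,c>0$, depending only on $\alpha$, with the following properties.*

*(a) For all large $N$ and every rule, some population in $\mathcal P(a_0,\Lambda_0)$ has*

$$
\max\{\mathrm{FDR}-\alpha,\ \mathrm{Loss}\}\ge\frac{c}{\sqrt{N\log N}} .
$$

*(b) Fix $\delta\in(1/3,1)$ and let $k=\lceil N^\delta\rceil$. There are a fixed population $\mathsf P_0\in\mathcal P(a_0,\Lambda_0)$ and $c'=c'(\alpha,\delta)>0$ such that the following holds for all large $N$. Every rule with $\mathrm{FDR}\le\alpha$ on all populations that satisfy Assumption 1 and have an anchor of mass $4/k$ has $\mathrm{Loss}\ge c'\sqrt{k\log N/N}$ at $\mathsf P_0$.*

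Part (b) matches the plain estimator, including the logarithm. Part (a), combined with Theorems 1 and 2 at $k=\lceil4/a\rceil$, determines the minimax cost of exact control. For fixed $\alpha<1/2$, $a\le a_0$ and $\Lambda\ge\Lambda_0$,

$$
\inf_{R:\ \mathrm{FDR}\le\alpha\text{ on }\mathcal P(a,\Lambda)}\ \ \sup_{\mathcal P(a,\Lambda)}\mathrm{Loss}\ \asymp\ \frac1{\sqrt{N\log N}} .
$$

The rate can lie below $N^{-1/2}$ because FDR and power are both expectations. The bias of $\widehat\pi$ affects them to first order, while its fluctuations affect them only to second order.

## 6 Conclusion and Limitations

Clean references suffice for exact FDR control once some interval of scores, of mass at least $4/k$, is free of contamination. For regular populations and fixed anchor mass, the optimal cost in power has order $(N\log N)^{-1/2}$.

These guarantees concern a new rule, and we do not claim that CleanRef-LFDR itself satisfies them. The results are theoretical, and the constants are conservative. The plain rule typically retains nothing until $s$ exceeds about $256k/(\alpha\pi)^2$, which is larger than many benchmarks. We have not computed $A_0$ or optimized the factor $k^{5/2}$. Loss is measured against the local-FDR oracle, which randomized rules can exceed on some populations (Nie & Wu, 2023). As in (1), the references must follow the clean law of the candidates.

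## A Proofs of the Theoretical Guarantees

Assumption 1 holds throughout. When analyzing AnchorRank we assume $\beta\le\alpha/2$ unless stated otherwise. We use two standard facts.

- The empirical CDF of $n$ IID observations satisfies $\mathbb E\|\widehat H-H\|_\infty^2\le1/n$. This follows from the DKW tail bound $2e^{-2nx^2}$ (Massart, 1990).
- Let a sum of independent Bernoulli variables have mean $\mu$, and let $0<\eta\le1$. The sum is at least $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$, and at most $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$ (Chernoff).

### A.1 Separation forces an anchor

*Proof of Lemma 1.* Partition the line into $M$ intervals $I_j$ of $F_0$-mass $1/M$. Suppose each has positive $F_1$-mass, and let $F_0'=M^{-1}\sum_jF_1(\cdot\mid I_j)$. For small $t>0$,

$$
G=\frac{(1-\pi)F_1-tF_0'}{1-\pi-t}
$$

is a CDF. Its residual in (3) is $t(F_0'-F_0)$. The CDFs $F_0'$ and $F_0$ agree at the cut points, so this residual is at most $t/M$ in absolute value. Hence $\kappa\le1/M$.

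Taking $M=1$ gives $\kappa\le1$. Taking $M=\lfloor1/\kappa\rfloor+1\le2/\kappa$ shows that some $I_j$ must be $F_1$-null. □

### A.2 A reverse martingale and a quadratic majorant

Let $K_j$ be the number of clean samples among the first $T_j$ candidates, with $K_0=0$. Put $Y_j=(s+1)K_j/(nj)$. For $y\ge0$ define

$$
\varphi(x,y)=\big(1-(1-\alpha_0)y/x\big)_+\quad(x>0),\qquad \varphi(x,y)=0\quad(x\le0).
$$

This function is nondecreasing in $x$ and convex in $y$.

**Lemma 2 (Rank calibration).** *We have $\mathbb E[\mathrm{FDP}\mid\mathcal C_1]\le\mathbb E[\varphi(\check\pi,Y_{j_0})\mid\mathcal C_1]$ and $\mathbb EY_{\widehat j}=\pi$. Given $\mathcal C_1$, the vector $(K_j)_{j\le s+1}$ has the law of*

$$
\big(\#\{i:Z_i=0,\ V_i<V'_{(j)}\}\big)_{j\le s+1},\tag{5}
$$

*where $V_1,\dots,V_n,V_1',\dots,V_s'$ are independent uniforms, independent of the $Z_i$, and $V'_{(s+1)}=1$. In particular, $\mathbb E[Y_j\mid\mathcal C_1]=\pi$ and $\operatorname{Var}(Y_j\mid\mathcal C_1)\le2/j$.*

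*Proof.* Attach to each pool point its tie-breaker. Let $\mathcal G$ be generated by $\mathcal C_1$, $\mathcal C_2$, the statuses, the contaminated points, and the unordered collection of the $n_0+s$ clean pool points. Then $\check\pi$ and the ranked list of pool values are $\mathcal G$-measurable.

Given the statuses, the clean pool points are IID. So given $\mathcal G$, the positions of $\mathcal C_3$ among them form a uniformly random $s$-subset. This proves (5) and shows that the gaps $K_j-K_{j-1}$ are exchangeable given $\mathcal G$.

Let $\mathcal F_j=\mathcal G\vee\sigma(K_j,\dots,K_{s+1})$. The first $j$ gaps remain exchangeable given $\mathcal F_j$, so $\mathbb E[Y_{j-1}\mid\mathcal F_j]=Y_j$. The $j$th point of $\mathcal C_3$ is the $(K_j+j)$th clean pool point, so $T_j$ is $\mathcal F_j$-measurable. Thus $\widehat j$ is a stopping time as $j$ decreases, and

$$
Y_{\widehat j}=\mathbb E[Y_{j_0}\mid\mathcal F_{\widehat j}].
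$$

If $R$ is nonempty, it contains the first $T_{\widehat j}$ candidates and has size at most $b_{\widehat j}$. Hence $1-\mathrm{FDP}\ge K_{\widehat j}/b_{\widehat j}=(1-\alpha_0)Y_{\widehat j}/\check\pi$. So $\mathrm{FDP}\le\varphi(\check\pi,Y_{\widehat j})$ in all cases. Jensen's inequality gives the first claim.

By (5), $K_j$ is $\mathrm{Bin}(n,\pi V'_{(j)})$ given $V'_{(j)}$. This order statistic has mean $j/(s+1)$ and variance at most $j/(s+1)^2$. Hence $Y_j$ has mean $\pi$ and variance at most $\pi(s+1)/(nj)+\pi^2/j\le2/j$. Finally, $\mathbb EY_{\widehat j}=\mathbb EY_{j_0}=\pi$. □

**Lemma 3 (Quadratic majorant).** *Let $\theta>0$, $x\in\mathbb R$ and $y\ge0$. With $u=x/\theta-1$ and $w=y/\theta-1$,*

$$
\varphi(x,y)\le\alpha_0+(1-\alpha_0)\Big\{u-w+\frac{u^2+w^2}{2\alpha_0}\Big\}.
$$

*Proof.* For $x>0$, the inequality $1/(1+u)\ge1-u$ gives

$$
\varphi(x,y)\le\big(\alpha_0+(1-\alpha_0)(u-w)\big)_++(1-\alpha_0)(uw)_+ .
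$$

This is trivial for $x\le0$. Now use $(\alpha_0+t)_+\le\alpha_0+t+t^2/(4\alpha_0)$ with $t=(1-\alpha_0)(u-w)$, and $(uw)_+\le(u+w)^2/(4\alpha_0)$. □

### A.3 Accuracy of the cell ratios

Let $E_k$ be the event, determined by $\mathcal C_1$, that $1/(2k)<F_0(B)<2/k$ for all $B\in\mathcal B_k$.

**Lemma 4 (Cell ratios).** *Let $k\ge4$ and $s\ge16k$.*

*(a) $\Pr(E_k^c)\le2ke^{-s/(8k)}$.*

*(b) On $E_k$, $\mathbb E[X_B\mid\mathcal C_1]\le\theta_B$. If $\theta_B\le1$, then also $\mathbb E[(X_B-\theta_B)^2\mid\mathcal C_1]\le16k/s$.*

*(c) There are absolute constants $c,C$ such that the following holds if $k\log s/s\le c$. With probability at least $1-C/s$, the event $E_k$ occurs and $|X_B-\theta_B|\le C\pi^{-1}\theta_B\sqrt{k\log s/s}$ for all $B$.*

*Proof.* (a) Put $M=s/k\ge16$. Each cell mass is distributed as the $d$th of $s$ uniform order statistics, where $M-1<d\le M+1$. It is at most $1/(2k)$ with probability at most

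$$
\Pr\{\mathrm{Bin}(s,1/(2k))\ge15M/16\}\le e^{-M/8}.
$$

It is at least $2/k$ with probability at most $\Pr\{\mathrm{Bin}(s,2/k)\le M\}\le e^{-M/4}$. Sum over the cells.

(b) Condition on $\mathcal C_1$ and drop the index $B$. Write $p=F_0(B)$, $\bar\theta=\theta+s/n$ and $V=(s+1)p/(c+1)$. The counts $P$ and $c$ are independent, $\operatorname{Var}P\le\mathbb EP=np\bar\theta$, and

$$
X-\theta=V\,\frac{P-\mathbb EP}{np}+(V-1)\bar\theta .\tag{6}
$$

Since $\mathbb EV=1-(1-p)^{s+1}\le1$, we get $\mathbb EX\le\theta$. Next,

$$
\frac1{(c+1)^2}\le\frac1{(c+1)(c+2)}+\frac3{(c+1)(c+2)(c+3)},\qquad
\mathbb E\prod_{i=1}^d\frac1{c+i}\le\prod_{i=1}^d\frac1{(s+i)p}.
$$

As $sp\ge8$, these give $\mathbb EV^2\le1+3/(sp)\le2$ and $\mathbb E(V-1)^2\le3/(sp)+2e^{-sp}\le4/(sp)$. The two terms of (6) are orthogonal, so

$$
\mathbb E(X-\theta)^2\le\frac{2\bar\theta}{np}+\frac{4\bar\theta^2}{sp}.\tag{7}
$$

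If $\theta\le1$, then $n\ge3s$ gives $\bar\theta\le4/3$, and (7) is at most $8/(sp)\le16k/s$.

(c) On $E_k$, all $2k$ counts have conditional mean at least $s/(2k)$. By Chernoff's bounds, their relative errors are all at most $4\sqrt{k\log s/s}$, except with probability $C/s$. Insert this into $X_B+s/n=(s+1)P_B/\{n(c_B+1)\}$. Then use $\bar\theta_B\le2\theta_B/\pi$ and part (a). □

### A.4 Bias and variance of the debiased estimator

From now on $\theta_{\min}=\min_{B\in\mathcal B_k}\theta_B$, which lies in $[\pi,1]$.

**Lemma 5 (Debiasing).** *There is an absolute constant $A_0$ such that, if $s\ge(A_0k)^{A_0}$, the debiased estimator satisfies, on $E_k$,*

$$
0\le\theta_{\min}-\mathbb E[\widehat\pi\mid\mathcal C_1]\le\frac{44k^{5/2}}{\sqrt{s\log s}}+2v,\qquad
\mathbb E[(\widehat\pi-\theta_{\min})^2\mid\mathcal C_1]\le v .
$$

*Moreover, $\beta\le v$ and $\mathbb E[(1+|\widehat\pi|)^2\mathbf 1_{E_k^c}]\le v$.*

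*Proof.* Here $C_k$ denotes a quantity bounded by a fixed polynomial in $k$, and $\|\cdot\|_1$ is the entrywise norm.

*Smoothing.* Jensen's inequality and $\mathbb E\max_j|U_j|\le\sqrt{12k}$ give

$$
0\le\min_jx_j-g(x)\le\frac{\sqrt{12k}}{\lambda}\le\frac{44k^{5/2}}{\sqrt{s\log s}}.\tag{8}
$$

Bernstein's inequality states that an integrable entire function $f$ of exponential type $\lambda$ has $\int|f'|\le\lambda\int|f|$ (Boas, 1954, Chapter 11). The density of $U_j/\lambda$ is such a function. In the convolution defining $g$, place one derivative on the minimum and the others on this density. Every partial derivative of $g$ of order $d\ge1$ is then bounded by $\lambda^{d-1}$.

Consider (2) with $\theta_j\in[0,2k]$ and $p_j\in[1/(2k),2/k]$. Its first term is at most $20k^3/s$ and its other terms total at most $11k^2/s$. So $\|\Sigma\|_1\le32k^4/s$ and $\exp(\lambda^2\|\Sigma\|_1/2)\le s^{1/10}$. For any $\Sigma,\Sigma'$ obeying this norm bound, summing the series gives

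$$
|h_\Sigma-g|\le\frac{s^{1/10}}{\lambda},\qquad |\partial^dh_\Sigma|\le s^{1/10}\lambda^{d-1},\qquad |h_\Sigma-h_{\Sigma'}|\le s^{1/10}\lambda\|\Sigma-\Sigma'\|_1 .\tag{9}
$$

Here $\partial^d$ is any partial derivative of order $d\ge1$. The last bound follows by differentiating along the segment from $\Sigma$ to $\Sigma'$.

*Linearization.* Condition on $\mathcal C_1$ in $E_k$. The true $\boldsymbol\theta=(\theta_j)$ and $(p_j)$ then lie in the clipping ranges. Define

$$
\xi_j=\frac{P_j-\mathbb EP_j}{np_j}-\bar\theta_j\frac{c_j-sp_j}{sp_j}.
$$

The multinomial covariance formula shows that $\xi$ has covariance $\Sigma$ given by (2). With $V_j$ as in (6) and $d_j=1/V_j-1$,

$$
X_j-\theta_j-\xi_j=(V_j-1)\frac{P_j-\mathbb EP_j}{np_j}-\bar\theta_j(V_j-1)d_j-\bar\theta_j\Big(d_j-\frac{c_j-sp_j}{sp_j}\Big).
$$

Each random factor in the first two terms has second moment at most $C_k/s$. The last bracket is at most $1/(sp_j)$ in absolute value. Hence $\mathbb E\|X-\boldsymbol\theta-\xi\|_1\le C_k/s$.

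The matrix $s\Sigma$ is a $C_k$-Lipschitz function of the parameters on the clipping ranges. So (7) gives $\mathbb E\|\widehat\Sigma-\Sigma\|_1\le C_ks^{-3/2}$.

*Gaussian comparison.* The vector $\xi$ is a sum of independent centered vectors. Of these, $n+s$ have norm at most $C_k/n$ and $s$ have norm at most $C_k/s$. Replace them one at a time by Gaussian vectors with the same covariances, and expand to third order. For $G\sim N(0,\Sigma)$, (9) yields

$$
|\mathbb Eh_\Sigma(\boldsymbol\theta+\xi)-\mathbb Eh_\Sigma(\boldsymbol\theta+G)|\le C_ks^{1/10}\lambda^2/s^2 .
$$

We have $\partial_\tau h_{\tau\Sigma}=-\frac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_lh_{\tau\Sigma}$. Gaussian integration by parts therefore shows that $\mathbb Eh_{\tau\Sigma}(\boldsymbol\theta+\sqrt\tau G)$ is constant in $\tau\in[0,1]$. Thus $\mathbb Eh_\Sigma(\boldsymbol\theta+G)=g(\boldsymbol\theta)$. Collecting the three errors,

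$$
|\mathbb Eh_{\widehat\Sigma}(X)-g(\boldsymbol\theta)|\le C_ks^{1/10}\big(s^{-1}+\lambda s^{-3/2}+\lambda^2s^{-2}\big)\le C_ks^{-9/10}\log s .
$$

By (7), (8) and (9), $\mathbb E(h_{\widehat\Sigma}(X)-\theta_{\min})^2\le C_ks^{-4/5}$. For $A_0$ large, both of these bounds are at most $v/4$, and $v\le1/4$. Together with (8), this proves the claims on $E_k$.

Finally, $|X_j|\le3s$ always, so $|\widehat\pi|\le C_ks$. For $A_0$ large, $C_ks^2\beta\le v$, which gives the remaining claims. □

### A.5 Proof of exact FDR control

*Proof of Theorem 1.* If $\beta>\alpha/2$, the FDR is zero. Otherwise condition on $\mathcal C_1$ in $E_k$, and write $\theta=\theta_{\min}$ and $\rho_\theta=1-\pi/\theta$. There is a random variable $x$ with

$$
x\ge\widehat\pi,\qquad\mathbb Ex\le\theta,\qquad\mathbb E(x-\theta)^2\le v .
$$

For the plain estimator, take $x=X_B$ for a cell with $\theta_B=\theta$ (Lemma 4). For the debiased estimator, take $x=\widehat\pi$ (Lemma 5). Put $a=6v/(\alpha_0\theta^2)$. We claim that

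$$
\mathbb E[\mathrm{FDP}\mid\mathcal C_1]\le\alpha_0+\rho_\theta+\frac{\rho_\theta^2}{2\alpha_0}.\tag{10}
$$

*Case $a>\alpha_0$.* Here $\theta<\sqrt{6v}/\alpha_0$, so a nonempty selection requires $x-\theta\ge\sqrt v/\alpha_0$. By Markov's inequality this has probability at most $\alpha_0^2$.

*Case $a\le\alpha_0$.* The map $t\mapsto t-6v/(\alpha_0t)$ is increasing and concave on $(0,\infty)$, so it lies below its tangent at $\theta$. Whenever $\check\pi>0$, therefore,

$$
\check\pi\le\theta(1+u),\qquad u=-a+(1+a)\zeta,\qquad\zeta=x/\theta-1 .
$$

Thus $\varphi(\check\pi,Y_{j_0})\le\varphi(\theta(1+u),Y_{j_0})$ always. Since $\mathbb E\zeta\le0$ and $\mathbb E\zeta^2\le v/\theta^2=a\alpha_0/6$,

$$
\mathbb Eu+\frac{\mathbb Eu^2}{2\alpha_0}
=-a+\frac{a^2}{2\alpha_0}+(1+a)\Big(1-\frac a{\alpha_0}\Big)\mathbb E\zeta+\frac{(1+a)^2\,\mathbb E\zeta^2}{2\alpha_0}\le-\frac a2+\frac a3 .
$$

For $w=Y_{j_0}/\theta-1$, Lemma 2 and $j_0\ge1/v$ give

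$$
-\mathbb Ew+\frac{\mathbb Ew^2}{2\alpha_0}\le\rho_\theta+\frac{\rho_\theta^2}{2\alpha_0}+\frac a6 .
$$

When these two bounds are added, the terms in $a$ cancel. Lemmas 2 and 3 then prove (10). No independence between $x$ and $Y_{j_0}$ was used.

(a) At most two cells meet an interval without lying inside it. On $E_k$, an interval of $F_0$-mass at least $4/k$ therefore contains a cell $B$. If $r\le\rho$ there, then $\pi F_0(B)\ge(1-\rho)F(B)$, so $\rho_\theta\le\rho$. Now add $\Pr(E_k^c)\le\beta$ to (10) and use $2\alpha_0\ge\alpha$. An anchor corresponds to $\rho=0$, and Lemma 1 supplies one when $k\ge8/\kappa$.

(b) For each $\eta>0$ there is an interval $I$ with $F_1(I)<\eta F_0(I)$, since otherwise $F_1\ge\eta F_0$ as measures. On $E_k$, for large $k$, the cells inside $I$ give

$$
\theta_{\min}\le\frac{F(I)}{F_0(I)-4/k}.
$$

Hence $\theta_{\min}\to\pi$ uniformly on $E_k$ as $k\to\infty$. Apply (10) as in (a). □

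### A.6 Power loss to first and second order

Write $\ell_i=\ell(W_i)$ and $z=|R|/n$. Put $\widehat x=(1-\alpha)\check\pi/(1-\alpha_0)$, so that $(1-\alpha)b_j/n=\widehat xj/(s+1)$. If $W_i$ lies in $B\in\mathcal B_{k'}$, set $\widehat\ell_i=\pi/(X_B\vee\pi)$. These values are nonincreasing along the histogram ranking. Define

$$
\Phi(y)=\max\Big\{\int\phi\ell\,dF:0\le\phi\le1,\ \int\phi\,dF=y\Big\}=\min_{0\le l\le1}\{ly+\mathbb E(\ell(W)-l)_+\}.
$$

The function $\Phi$ is concave, nondecreasing and 1-Lipschitz on $[0,1]$. Let $\chi(y)=\Phi(y)-(1-\alpha)y$ and $z^*=\max\{y:\chi(y)\ge0\}$. Then $u^*=\Phi(z^*)/\pi$.

Irreducibility gives $\Phi'(0)=\operatorname{ess\,sup}\ell=1$. So $z^*>0$ and $\gamma:=2\chi(z^*/2)/z^*>0$. By concavity,

$$
\chi(y)\ge\gamma(z^*-y)\ \text{ on }[z^*/2,z^*],\qquad \chi(y)\le-\gamma(y-z^*)\ \text{ on }(z^*,1].\tag{11}
$$

Let $K(q)$ count the clean samples among the first $q$ candidates, and put

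$$
\Delta=\frac1s+|\widehat x-\pi|+\max_{q\le n}\Big|\frac{K(q)}n-\Phi\Big(\frac qn\Big)\Big|+\max_{j\le s+1}\Big|\frac{K_j}n-\frac{\pi j}{s+1}\Big| .
$$

**Lemma 6 (First-order accuracy).** *Suppose the population is irreducible and $j_0/(s+1)\le u^*/4$. With $e=n^{-1}\sum_i|\widehat\ell_i-\ell_i|$,*

$$
|z-z^*|+\Big|\frac K{n_0\vee1}-u^*\Big|\le C\Delta,\qquad
\mathbb E\Delta^2\le C\{s^{-1}+\mathbb E(\widehat x-\pi)^2+\mathbb Ee^2\}.
$$

*The constant depends only on lower bounds for $\Phi(z^*)$ and $\gamma$.*

*Proof.* For the first claim we may assume that $\Delta$ is below a small constant. Let $q=\lfloor n(z^*-4\Delta/\gamma)\rfloor$, so that $\chi(q/n)\ge4\Delta$ by (11). Let $j$ be the largest integer with $\pi j/(s+1)<\Phi(q/n)-2\Delta$. Then

$$
\frac{\pi j}{s+1}\ge\Phi(q/n)-3\Delta\ge\frac{\Phi(z^*)}4,
$$

so $j_0\le j\le s+1$. Also $K_j<K(q)$, which forces $T_j<q$. Finally,

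$$
(1-\alpha)b_j/n\ge\Phi(q/n)-4\Delta\ge(1-\alpha)q/n .
$$

Thus $j$ qualifies and $|R|\ge q$.

In the other direction,

$$
(1-\alpha)z\le\frac{\widehat x\,\widehat j}{s+1}\le \frac{K_{\widehat j}}n+2\Delta\le\Phi(z)+3\Delta .
$$

By (11), $z\le z^*+3\Delta/\gamma$. The bound on $K/(n_0\vee1)$ follows from $|K/n-\Phi(z)|\le\Delta$ and $|n_0/n-\pi|\le\Delta$.

For the second claim, (5) and DKW bound the second moment of the last maximum in $\Delta$ by $C/s$. The other maximum splits into three errors.

1. Given the observed data and tie-breakers, the variables $1-Z_i-\ell_i$ are independent and centered. By Doob's inequality, their largest absolute partial sum along the ranking has second moment at most $n$.
2. The sum of $\ell_i$ over the first $q$ candidates is within $ne$ of the sum of the $q$ largest $\ell_i$.
3. The latter sum, divided by $n$, is within $d_n$ of $\Phi(q/n)$ by the dual formula for $\Phi$. Here $d_n$ is the Kolmogorov distance between the empirical and true laws of the $\ell_i$, and $\mathbb Ed_n^2\le1/n$. □

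**Lemma 7 (Second-order loss).** *Under the conditions of Lemma 6 and Assumption 3(ii), with $C=C(\alpha,\Lambda)$,*

$$
\mathrm{Loss}\le C\Big\{(\pi-\mathbb E\widehat x)_++\mathbb E(\widehat x-\pi)^2+\mathbb E\max_i(\widehat\ell_i-\ell_i)^2+s^{-2/3}\Big\}.
$$

*Proof.* *Uniform constants.* Here $z^*=\Pr\{\ell(W)>\ell^*\}\in[\Lambda^{-2},1-\Lambda^{-2}]$ and $\Phi(z^*)=(1-\alpha)z^*$. Also

$$
\mathbb E(\ell(W)-\ell^*)_+=(1-\alpha-\ell^*)z^*\ge\frac1{2\Lambda^3}.\tag{12}
$$

This bounds $1-\alpha-\ell^*$, $\Phi(z^*)$, $\pi$ and $u^*$ from below. The concave function $\chi$ vanishes at $0$ and $z^*$, and $\chi''\le-1/\Lambda$ almost everywhere on $[z^*-\Lambda^{-2},z^*]$. This bounds $\gamma$ from below.

Put $\bar\Delta=\Delta+d_n+\max_i|\widehat\ell_i-\ell_i|$.

*Ranking error.* Let

$$
L=\frac1n\sum_{i=1}^n(\ell_i-\ell^*)_+-\frac1n\sum_{i\in R}(\ell_i-\ell^*).
$$

This is $n^{-1}\sum|\ell_i-\ell^*|$, summed over the symmetric difference of $R$ and $\{i:\ell_i>\ell^*\}$.

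Fix $0\le t\le1/\Lambda$. If some $i\notin R$ has $\ell_i>\ell^*+t+2\bar\Delta$, then every retained point has $\ell>\ell^*+t$. This gives $z\le z^*-t/\Lambda+\bar\Delta$. Likewise, a retained point with $\ell_i<\ell^*-t-2\bar\Delta$ gives $z\ge z^*+t/\Lambda-\bar\Delta$.

When $\bar\Delta$ is small, Lemma 6 therefore shows that every index in the symmetric difference has $|\ell_i-\ell^*|\le C\bar\Delta$. At most $Cn\bar\Delta$ indices have this property. Since $L\le1$, we obtain $L\le C\bar\Delta^2$ in all cases.

*Unused budget.* Let $O=K/n-(1-\alpha)z$, $\widehat u=\widehat j/(s+1)$ and $\Gamma=\max_j(K_j-K_{j-1})$. When $\Delta$ is small, $0<z<1$. Then $\widehat j\le s$ and $|R|=\lfloor b_{\widehat j}\rfloor<T_{\widehat j+1}$, so

$$
O\le\widehat u\,(Y_{\widehat j}-\widehat x)+(\Gamma+1)/n .
$$

The relation $|\widehat x\widehat u-(1-\alpha)z|\le1/n$ gives $|\widehat u-u^*|\le C\Delta$. It follows that $|Y_{\widehat j}-\widehat x|\le C\Delta$. Hence

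$$
O\le u^*(Y_{\widehat j}-\widehat x)+C\Delta^2+(\Gamma+1)/n .
$$

This also holds when $\Delta$ is not small, because $O\le1$, $Y_{\widehat j}\ge0$ and $\widehat x\le1+\Delta$.

By (5), each gap is a $\mathrm{Bin}(n,\pi V)$ mixture with $V\sim\mathrm{Beta}(1,s)$. Its third moment is at most $C(n/s)^3$, so $\mathbb E\Gamma\le Cns^{-2/3}$. Since $\mathbb EY_{\widehat j}=\pi$,

$$
\mathbb EO\le u^*(\pi-\mathbb E\widehat x)+C\,\mathbb E\Delta^2+Cs^{-2/3}.
$$

*Combination.* We have $\mathbb EK=\mathbb E\sum_{i\in R}\ell_i$. By (12),

$$
\mathbb EK/n-\ell^*\mathbb Ez=(1-\alpha-\ell^*)z^*-\mathbb EL .
$$

Eliminating $\mathbb Ez$ with the definition of $O$ gives

$$
\frac{\mathbb EK}{n}=\Phi(z^*)-\frac{(1-\alpha)\mathbb EL+\ell^*\mathbb EO}{1-\alpha-\ell^*}.
$$

Finally, for any rule,

$$
\mathrm{Power}=\frac{\mathbb EK}{n\pi}-\operatorname{Cov}\Big(\frac K{n_0\vee1},\frac{n_0}{n\pi}\Big).\tag{13}
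$$

By Lemma 6, this covariance is at most $C\,\mathbb E\Delta^2$ in absolute value. The moment bound of Lemma 6 completes the proof. □

### A.7 Proof of the power guarantees

*Proof of Theorem 2.* We start with two preliminary bounds.

First, let $\sigma^2=\mathbb E(\widehat\pi-\pi)^2$ be bounded, and suppose $4\sqrt v/\alpha_0\le\pi/2$. On $\{\widehat\pi\ge\pi/2\}$ we have $0\le\widehat\pi-\check\pi\le Cv$. On the complement, $|\check\pi-\pi|\le2|\widehat\pi-\pi|$ and $\widehat\pi-\check\pi\le C(\widehat\pi-\pi)^2$. Since $\widehat x=\check\pi\{1-O(\beta)\}$,

$$
(\pi-\mathbb E\widehat x)_++\mathbb E(\widehat x-\pi)^2\le(\pi-\mathbb E\widehat\pi)_++C(\sigma^2+v+\beta).\tag{14}
$$

The plain estimator lies in $[-1/3,1]$, because $\min_BP_B/(c_B+1)\le(n+s)/(s+k)$.

Second, define $\bar\ell=\pi/\theta_B$ on each $B\in\mathcal B_{k'}$. This is the $F$-average of $\ell$ over $B$. For large $s$, Lemma 4(c) shows that with probability $1-O(1/s)$ the event $E_{k'}$ occurs and

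$$
\max_i|\widehat\ell_i-\bar\ell(W_i)|\le Cs^{-3/10}\sqrt{\log s}.\tag{15}
$$

(a) Here $\beta\to0$, $v\to0$ and $j_0/(s+1)\le1/(8k)\to0$. Lemma 4(c) and the proof of Theorem 1(b) give $\sigma\to0$. By (14), $\mathbb E(\widehat x-\pi)^2\to0$.

Let $f$ be a step function with finitely many steps. On a cell $B\in\mathcal B_{k'}$ where $f$ is constant,

$$
\int_B|\ell-\bar\ell|\,dF\le2\int_B|\ell-f|\,dF .
$$

The number of other cells is bounded in terms of $f$. On $E_{k'}$, each contributes at most $2\pi F_0(B)\le4/k'$. Step functions are dense in $L^1(F)$, so $\mathbb E\int|\ell-\bar\ell|\,dF\to0$.

The function $\bar\ell$ depends only on $\mathcal C_1$, and $e\le1$. So (15) gives $\mathbb Ee^2\to0$. Lemma 6 now yields $\mathrm{Power}\to u^*$.

(b) By enlarging $C$, we may assume that $s$ is large and, for the plain estimator, that $k\log s/s$ is small. Then $\beta\le\alpha/2$ and (14) applies, since $\pi$ is bounded below by (12).

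The condition $j_0/(s+1)\le u^*/4$ also holds. For the plain estimator, $j_0/(s+1)\le1/(8k)$, while the anchor gives $u^*\ge4/k$. For the debiased estimator, $j_0/(s+1)\le2s^{-1/4}$.

On $E_{k'}$, Assumption 3(i) gives $|\ell-\bar\ell|\le\Lambda(2/k')^{3/4}$. With (15), this yields

$$
\mathbb E\max_i(\widehat\ell_i-\ell_i)^2\le Cs^{-3/5}\log s .
$$

On $E_k$ the anchor contains a cell, so $\theta_{\min}=\pi$. For the plain estimator, Lemma 4(c) gives $|\pi-\mathbb E\widehat\pi|\le\sigma\le C\sqrt{k\log s/s}$, and $\beta\le1/s$. For the debiased estimator, Lemma 5 gives $\sigma^2\le2v$, $\beta\le v$ and

$$
\pi-\mathbb E\widehat\pi\le\frac{44k^{5/2}}{\sqrt{s\log s}}+3v .
$$

Substitute these bounds into (14) and Lemma 7. □

### A.8 A family of perturbed populations

**Base population.** Since $\alpha<1/2$, we can choose a smooth concave $\ell:[0,1]\to(0,1]$, close to $1-w$, with the following properties. It equals $1$ exactly on an interval $[0,z_0]$ with $z_0>0$, and $\pi_0:=\int_0^1\ell<1-\alpha$. Then $\ell'<0$ on $(z_0,1]$.

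Under $\mathsf P_0$, let $F$ be uniform, let $F_0$ have density $\ell/\pi_0$, and let the clean proportion be $\pi_0$. From here on, $\ell$, $\Phi(y)=\int_0^y\ell$, $z^*\in(z_0,1)$ and $\ell^*=\ell(z^*)<1-\alpha$ refer to $\mathsf P_0$. Put

$$
\mu=\frac{z^*\ell^*}{1-\alpha-\ell^*},\qquad J(y)=\Phi(y)\Big(1+\frac\mu y\Big),\qquad J(0)=\mu .
$$

The function $\Psi(y)=y^2J'(y)=\ell(y)y(y+\mu)-\mu\Phi(y)$ vanishes at $0$ and $z^*$. Moreover, $\Psi'(y)/y=\ell'(y)(y+\mu)+2\ell(y)$ equals $2$ on $(0,z_0]$ and is strictly decreasing afterwards. So $\Psi$ is positive on $(0,z^*)$ and negative on $(z^*,1]$, and $\Psi'(z^*)<0$. Therefore

$$
J(y)\le J(z^*)-c(y-z^*)^2\ \text{ on }[0,1],\qquad J(z^*)=\Phi(z^*)+\mu(1-\alpha).\tag{16}
$$

**Perturbations.** Let $\psi$ be supported in $[0,z_0]$, with $|\psi|\le1$ and $\int\psi=0$. Suppose $\psi$ equals $1$ on one interval and $-1$ on another. For small $|t|$, define $\mathsf P_t$ by changing only the law of the smaller sample.

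- If $n\le m$, give $F$ the density $1+t\psi$ and set $\pi_t=\pi_0(1-|t|)$.
- If $m<n$, give $F_0$ the density $(\ell-t\psi)/\pi_0$ and set $\pi_t=\pi_0/(1+|t|)$.

In both cases $F-\pi_tF_0$ is a nonnegative measure that vanishes on one of the two intervals. So $\mathsf P_t$ is a valid population with that interval as an anchor. The clean posterior satisfies, uniformly,

$$
\ell_t=(1-|t|)\ell-t\psi+O(t^2).\tag{17}
$$

For an arbitrary rule, define the following statistics, which do not depend on $t$ or $\psi$:

$$
z=\frac{|R|}n,\qquad A=\frac1n\sum_{i\in R}\ell(W_i),\qquad Q=\frac Az,\qquad S=(z-z^*)^2+(A-\Phi(z^*))^2 .
$$

Set $Q=1$ if $R$ is empty. Then $0\le Q\le1$, $S\le2$ and

$$
(Q-1+\alpha)^2+\mathbf 1\{z<z^*/2\}\le CS.\tag{18}
$$

**Lemma 8 (Good rules must track $|t|$).** *Let $\omega=|t|+n^{-1/2}$ and $\nu=\omega(\omega+\sqrt{\mathbb E_tS})$. For small $|t|$, with constants independent of $\psi$ and of the rule,*

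$$
1-\mathrm{FDR}_t=\mathbb E_tQ-(1-\alpha)|t|+O(\nu).\tag{19}
$$

*If $\varepsilon\ge0$, $\mathrm{FDR}_t\le\alpha+\varepsilon$ and $\mathrm{Loss}_t\le\varepsilon$, then*

$$
\mathbb E_tS+\big|\mathbb E_tQ-(1-\alpha)(1+|t|)\big|\le C(\varepsilon+\omega^2).\tag{20}
$$

*Proof.* *A trade-off obeyed by every rule.* Let $\widehat F$ be the empirical CDF of the candidates and $D=\sup_{0\le y\le1}|\widehat F(y)-y|$. Then $\mathbb E_tD^2\le C\omega^2$. Put $\Phi_n(y)=\int_0^y\ell(\widehat F^{-1}(x))\,dx$. Since $\ell$ is nonincreasing, $A\le\Phi_n(z)$.

The difference $\Phi_n-\Phi$ vanishes at $0$ and is $CD$-Lipschitz. Define $\eta(y)=(\Phi_n-\Phi)(y)(1+\mu/y)$, with $\eta(0)=0$. It satisfies $|\eta(y)-\eta(z^*)|\le CD|y-z^*|$. By (16),

$$
A+\mu Q+\{\Phi_n(z)-A\}\le J(z)+\eta(z)\le J(z^*)+\eta(z^*)-\frac c2(z-z^*)^2+CD^2 .
$$

Let $H_n=n^{-1}\sum_i(\ell(W_i)-\ell^*)_+$. Since $\psi$ has integral zero and is supported where $\ell=1$, we have $\mathbb E_tH_n=\Phi(z^*)-z^*\ell^*$. Also $\Phi_n(z^*)\le z^*\ell^*+H_n$, so $\mathbb E_t\eta(z^*)\le0$. Finally, $S\le C\{(z-z^*)^2+\Phi_n(z)-A+D^2\}$. Hence, for some $c_0>0$,

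$$
\mathbb E_t[A+\mu Q+c_0S]\le J(z^*)+C\omega^2 .\tag{21}
$$

*Expansion of the FDR.* Let $B=n^{-1}\sum_{i\in R}\psi(W_i)$. We have

$$
(1-\ell^*)\,\frac{\#\{i\notin R:W_i\le z_0\}}n\le H_n+\ell^*z-A ,
$$

and the right side has mean at most $C\sqrt{\mathbb E_tS}$. The average of $\psi$ over all candidates has mean absolute value at most $\omega$. So $\mathbb E_t|B|\le C(\omega+\sqrt{\mathbb E_tS})$. By (18) and $|B|\le z$, the same bound holds for $\mathbb E_t|B/z|$, with $0/0=0$. By (17),

$$
1-\mathrm{FDR}_t=\mathbb E_t\big[Q-|t|Q\mathbf 1\{R\ne\varnothing\}-tB/z\big]+O(t^2).
$$

With (18), this proves (19).

*Expansion of the power.* By (17), $\pi_0\mathbb E_tK/(n\pi_t)=\mathbb E_t[A-tB]+O(t^2)$. Also $\mathbb E_t(K/n-A)^2\le C\omega^2$ and

$$
\Big|\frac K{n_0\vee1}-\frac K{n\pi_t}\Big|\le\Big|\frac{n_0}{n\pi_t}-1\Big| .
$$

So $K/(n_0\vee1)$ has variance at most $C(\mathbb E_tS+\omega^2)$. Applying Cauchy–Schwarz in (13) gives

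$$
\pi_0\,\mathrm{Power}_t=\mathbb E_tA+O(\nu).
$$

*The oracle.* The function $\Phi(y)/y$ has negative derivative at $z^*$. So there is $z_t=z^*+O(|t|)$ with

$$
\Phi(z_t)/z_t=(1-\alpha)\pi_0/\pi_t=(1-\alpha)(1+|t|)+O(t^2).
$$

The set $[0,z_t]$ is feasible for the oracle under $\mathsf P_t$. Since $J'(z^*)=0$,

$$
\pi_0u_t^*\ge\Phi(z_t)=J(z_t)-\mu\Phi(z_t)/z_t=\Phi(z^*)-\mu(1-\alpha)|t|+O(t^2).
$$

*Conclusion.* The two hypotheses now imply

$$
\mathbb E_tQ\ge(1-\alpha)(1+|t|)-\varepsilon-C\nu,\qquad
\mathbb E_tA\ge\Phi(z^*)-\mu(1-\alpha)|t|-\varepsilon-C\nu .
$$

Inserting both into (21) gives $\mathbb E_tS\le C(\varepsilon+\omega^2+\omega\sqrt{\mathbb E_tS})$. Hence $\mathbb E_tS$ and $\nu$ are $O(\varepsilon+\omega^2)$. Inserting only the second into (21) gives the matching upper bound on $\mathbb E_tQ$. □

### A.9 Proof of the lower bounds

*Proof of Theorem 3.* Let $V_1,\dots,V_N$ now denote the sample whose law is perturbed. The likelihood ratio of $\mathsf P_t$ to $\mathsf P_0$ is $\prod_{i\le N}\{1\pm t\psi(V_i)\}$, with the same sign in every factor. Under $\mathsf P_0$, the $\psi(V_i)$ are IID, centered and bounded by $1$.

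(a) Fix a smooth $\psi$ whose two intervals have length $a_0=z_0/4$. For small $|t|$, the function $\ell_t$ is uniformly Lipschitz and the density of $F_0$ is bounded below. On $[0,z_0]$ we have $\ell_t\ge1-2|t|$. On $(z_0,1]$, $F$ is uniform and $\ell_t=(\pi_t/\pi_0)\ell$, whose derivative is bounded away from zero near $z_t$. Hence $\mathsf P_t\in\mathcal P(a_0,\Lambda_0)$ for some $\Lambda_0$.

Suppose $\max\{\mathrm{FDR}-\alpha,\mathrm{Loss}\}\le\varepsilon$ at $\mathsf P_t$ for all $|t|\le T:=\sqrt{\log N/N}$. Expanding the likelihood ratio gives

$$
\mathbb E_tQ=\sum_{d=0}^N(\pm t)^d\,\mathbb E_0[Q\,e_d],
$$

where $e_d$ is the $d$th elementary symmetric polynomial in the $\psi(V_i)$. Its monomials are orthogonal, so $|\mathbb E_0[Qe_d]|\le\binom Nd^{1/2}\le(eN/d)^{d/2}$.

Let $d_0=\lceil e^3\log N\rceil$. For $|t|\le T$, the terms with $d>d_0$ total at most $\sum_{d>d_0}e^{-d}\le1/N$. By (20), some polynomial of degree at most $d_0$ therefore approximates $|t|$ on $[-T,T]$ within $C(\varepsilon+\log N/N)$.

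Bernstein (1914) proved that every polynomial of degree at most $d_0$ differs from $|t|$ by at least $c/d_0$ somewhere on $[-1,1]$, for an absolute $c>0$. After rescaling, $C(\varepsilon+\log N/N)\ge cT/d_0$. For large $N$ this forces $\varepsilon$ to be at least a constant multiple of $(N\log N)^{-1/2}$.

(b) Choose $M=\lfloor z_0k/8\rfloor$ disjoint pairs of intervals of length $4/k$ in $[0,z_0]$. Let $\psi_j$ equal $1$ and $-1$ on the two intervals of pair $j$, and $0$ elsewhere. Take $t=c_1\sqrt{k\log N/N}$. Each of the $M$ perturbed populations has an anchor of mass $4/k$.

Let $\bar{\mathsf P}$ be the average of their data laws, with expectation $\bar{\mathbb E}$. The $\psi_j$ have disjoint supports, so the product of two distinct likelihood ratios has $\mathsf P_0$-mean one. The chi-square divergence of $\bar{\mathsf P}$ from $\mathsf P_0$ is therefore at most

$$
\frac1M\Big(1+\frac{8t^2}{k\pi_0}\Big)^N\le\frac{N^{8c_1^2/\pi_0}}{M}.
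$$

Choose $c_1$ with $8c_1^2/\pi_0<(3\delta-1)/2$. Then this divergence is $o(t)$.

Suppose the rule has $\mathrm{Loss}\le c_2t$ at $\mathsf P_0$, with $c_2\le1$. For large $N$ it also has $\mathrm{FDR}\le\alpha$ there. Applying (20) at $\mathsf P_0$ gives

$$
\mathbb E_0S=O(t),\qquad \mathbb E_0Q\le1-\alpha+Cc_2t+o(t).
$$

By (18), $\operatorname{Var}_0Q=O(t)$. Cauchy–Schwarz and the divergence bound then give $\bar{\mathbb E}Q=\mathbb E_0Q+o(t)$ and $\bar{\mathbb E}S=o(1)$.

On the other hand, the rule has $\mathrm{FDR}\le\alpha$ at each perturbed population. Averaging (19) over them gives

$$
\bar{\mathbb E}Q\ge(1-\alpha)(1+t)-Ct\big(t+\sqrt{\bar{\mathbb E}S}\big)=(1-\alpha)(1+t)-o(t).
$$

For $c_2<(1-\alpha)/(2C)$ and large $N$, these two bounds on $\bar{\mathbb E}Q$ contradict each other. □
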